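\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{deff}[thm]{Definition}
\newtheorem*{deff*}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}

\title{Which Objectives Make the Nesterov Flow\\ Eventually Locally Minimizing?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morteza and Wright showed that, among the power objectives $\|x\|^p/p$, only $p=4$ produces nonconstant Nesterov trajectories that are eventually locally minimizing. We prove that the quartic remains exceptional among all real-analytic convex objectives on $\R^n$ with a unique minimizer $x^\star$, with no assumption of symmetry or homogeneity. The trajectories are eventually locally minimizing, locally uniformly in the initial position $x\ne x^\star$, if and only if
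\[
f(x)=f(x^\star)+c\,\|x-x^\star\|^4,\qquad c>0.
\]
For every other such objective whose Hessian has bounded condition number near $x^\star$, almost no trajectory is eventually locally minimizing. We also characterize the individual trajectories with this property for every $C^4$ convex objective that is bounded below. They are exactly those that converge at the rate $O(t^{-2})$ to a minimizer at which the Hessian vanishes.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Consider the problem
\[
\min_{x\in\R^n}f(x)
\]
for a convex function $f$. As the step size tends to zero, the accelerated method of \citet{nesterov} turns into the equation
\begin{equation}\label{eq:ode}
\ddot X+\frac3t\dot X+\nabla f(X)=0,\qquad X(0)=x,\quad \dot X(0)=0,
\end{equation}
as shown by \citet{su}. We call its solutions \emph{trajectories}. \citet{wibisono} observed that they are stationary points of the action
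\[
\mathcal L(\gamma)=\int_{t_1}^{t_2}t^3\Big(\frac12\|\dot\gamma\|^2-f(\gamma)\Big)\,dt .
\]
They need not minimize it, even for quadratic objectives \citep{zhang}. To describe what happens at large times, \citet{MW} introduced the following notion.

\begin{deff*}
Let $T_0>0$. A trajectory $X$ is \emph{$T_0$-eventually locally minimizing} if, whenever $T_0<t_1<t_2<\infty$, it is an $H^1$-local minimizer of $\mathcal L$ among curves on $[t_1,t_2]$ with the same endpoints. It is \emph{eventually locally minimizing} if such a $T_0$ exists.
\end{deff*}

They asked which objectives have such trajectories. Their main theorem settles the case $f(x)=\|x\|^p/p$ with $p\ge2$: a nonconstant trajectory has the property exactly when $p=4$. The proof uses rotational symmetry to reduce \eqref{eq:ode} to a scalar equation, and homogeneity to analyze that equation. This leaves the following question.
\begin{quote}
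\emph{Is the quartic still exceptional when neither symmetry nor homogeneity is assumed?}
\end{quote}

Our main result (Theorem~\ref{thm:main}) gives a positive answer for real-analytic convex objectives with a unique minimizer $x^\star$, in every dimension. The functions $f(x^\star)+c\|x-x^\star\|^4$ are the only ones for which all trajectories are eventually locally minimizing with a time $T_0$ that is locally bounded in $x\ne x^\star$. If $\nabla^2f$ has bounded condition number near $x^\star$, as it does for the power objectives, then a much weaker hypothesis suffices. The same conclusion holds as soon as the eventually locally minimizing trajectories start from a set of positive measure. For example, if $A$ is positive definite and not a multiple of the identity, almost no trajectory of $\ip{Ax}{x}^2$ has the property. The positive-measure statement does need some condition on the Hessian (Proposition~\ref{prop:degenerate}).

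We also give a necessary and sufficient condition for a single trajectory of any $C^4$ convex objective that is bounded below (Theorem~\ref{thm:single}). It shows in particular that the sufficient condition of \citet[Corollary~4.5]{MW} is necessary. Their theorem on power objectives is a special case of Corollary~\ref{cor:homogeneous}, which covers homogeneous objectives without symmetry.

Trajectories are radial solutions of $\Delta\mathsf u+\nabla f(\mathsf u)=0$ in $\R^4$, and the closest earlier results come from elliptic theory. \citet{farina} classified the solutions of the scalar Lane--Emden equation that are stable outside a compact set. \citet{villegas} obtained sharp decay rates for radial solutions with a general scalar nonlinearity, using a test function of \citet{cabre} that \citet{fazly} carried over to systems. Our Proposition~\ref{prop:decay} is an adaptation of their argument. \citet{lizhang} and \citet{jleli} showed that a scalar nonlinearity satisfying a one-sided subcriticality condition must be the critical power on the range of any positive entire solution. Our main theorem concerns systems and has no such sign condition.

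The main step of the proof shows that a sequence of trajectories with the same action cannot split into pieces that live at different time scales. We expand the action of such a configuration, in the manner of \citet{bahri}, and find a logarithmic term of definite sign that no analytic function can cancel. Energy expansions near bubble configurations have been used to exclude critical points in other problems; see \citet{MRS} and \citet{rupflin}.

Section~\ref{sec:flow} collects the facts we use about the flow. Section~\ref{sec:single} treats a single trajectory. Section~\ref{sec:bubbles} establishes the logarithmic obstruction, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:pde} restates the results for elliptic systems. Two technical lemmas are proved in Appendix~\ref{sec:proofs}.

\section{The Nesterov Flow and Its Second Variation}\label{sec:flow}

Throughout the paper, $f\in C^2(\R^n)$ is convex and $f^\star=\inf f$ is finite. Dots denote derivatives in $t$, and primes denote derivatives in $s=\log t$.

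For every $x$, problem \eqref{eq:ode} has a unique solution $X=X_x$ on $[0,\infty)$. It is obtained by Picard iteration from
\begin{equation}\label{eq:integral}
t^3\dot X(t)=-\int_0^t r^3\nabla f(X(r))\,dr;
\end{equation}
see \citet[Lemmas~2.2 and~2.3]{MW}. The function $\mathcal E=\frac12\|\dot X\|^2+f(X)-f^\star$ satisfies $\dot{\mathcal E}=-3\|\dot X\|^2/t$. Hence
\begin{equation}\label{eq:apriori}
f(X(t))\le f(x),\qquad \|\dot X(t)\|^2\le2(f(x)-f^\star).
\end{equation}
We reserve the word \emph{energy} for
\[
E(x)=\int_0^\infty t^3\|\dot X_x(t)\|^2\,dt\in[0,\infty].
\]
The definition of eventual local minimality enters only through the following criterion.

\begin{prop}[{\citealp[Propositions~4.1 and~4.4]{MW}}]\label{prop:MW}
Put $K(s)=e^{2s}\nabla^2f(X(e^s))$. The trajectory $X$ is $T_0$-eventually locally minimizing if and only if
\[
Q[u]:=\int\big(\|u'\|^2+\ip{(I-K)u}{u}\big)\,ds\ge0
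\]
for every $u\in H^1(\R;\R^n)$ with compact support in $(\log T_0,\infty)$.
\end{prop}

\section{Eventual Local Minimality of a Single Trajectory}\label{sec:single}

We first show that eventual local minimality forces fast convergence. The choice of test functions and the exponent $\sqrt3$ follow \citet{cabre} and \citet{villegas}. The equalities \eqref{eq:pohozaev} are the identity of \citet{pohozaev}.

\begin{prop}\label{prop:decay}
Let $X=X_x$ be $T_0$-eventually locally minimizing. Then $X$ converges to a minimizer $x^\star$ with $\nabla^2f(x^\star)=0$. For $t\ge e^2T_0$,
\begin{equation}\label{eq:decay}
\|X(t)-x^\star\|\le Ct^{-\sqrt3},\qquad \mathcal E(t)\le Ct^{-2-2\sqrt3},
\end{equation}
where $C$ depends only on $T_0$ and on an upper bound for $f(x)-f^\star$. Moreover,
\begin{equation}\label{eq:pohozaev}
E(x)=4\int_0^\infty t^3\big(f(X)-f^\star\big)\,dt=\int_0^\infty t^3\ip{\nabla f(X)}{X-x^\star}\,dt<\infty .
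\end{equation}
\end{prop}

\begin{proof}
Put $w(s)=t\dot X(t)=\frac{d}{ds}X(e^s)$. Differentiating \eqref{eq:ode} gives $w''=4w-Kw$. For a Lipschitz function $\eta$ with compact support in $(\log T_0,\infty)$, integration by parts then gives
\begin{equation}\label{eq:CC}
0\le Q[\eta w]=\int\big((\eta')^2-3\eta^2\big)\|w\|^2\,ds .
\end{equation}
By \eqref{eq:apriori} we have $\|w\|\le Ce^s$. Since $\sqrt3>1$, a cutoff shows that the integral in \eqref{eq:CC} is still nonnegative if $\eta$ is a multiple of $e^{-\sqrt3s}$ for large $s$.

Let $s_0=\log T_0+1$ and $S\ge s_0+1$. Take $\eta$ to be zero for $s\le s_0$, affine on $[s_0,s_0+1]$, and equal to
\[
\min\big\{e^{\sqrt3s},\ e^{\sqrt3S},\ e^{\sqrt3(2S+1-s)}\big\}\qquad\text{for }s\ge s_0+1 .
\]
The integrand in \eqref{eq:CC} vanishes outside $[s_0,s_0+1]\cup[S,S+1]$, so
\begin{equation}\label{eq:w}
\int_S^{S+1}\|w\|^2\,ds\le Ce^{-2\sqrt3S}.
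\end{equation}
Summing over unit intervals, we see that $X$ has a limit $x^\star$ and that the first bound in \eqref{eq:decay} holds.

By \eqref{eq:integral}, $\dot X(t)/t\to-\nabla f(x^\star)/4$. As $\dot X$ is bounded, $x^\star$ is a critical point and hence a minimizer. By \eqref{eq:w}, the monotone function $\mathcal E$ tends to zero along a sequence. Thus $\mathcal E(t)=3\int_{\log t}^\infty e^{-2s}\|w\|^2ds$, which gives the second bound.

If $\ip{\nabla^2f(x^\star)h}{h}>0$ for some $h$, then $\ip{K(s)h}{h}\to\infty$. For a fixed bump function $\chi$ we would get $Q[\chi(\cdot-S)h]<0$ for large $S$. Hence $\nabla^2f(x^\star)=0$.

Finally, \eqref{eq:pohozaev} follows by integrating
\[
\frac{d}{dt}\big(t^4\mathcal E\big)=t^3\big(4(f(X)-f^\star)-\|\dot X\|^2\big),\qquad
\frac{d}{dt}\big(t^3\ip{X-x^\star}{\dot X}\big)=t^3\big(\|\dot X\|^2-\ip{\nabla f(X)}{X-x^\star}\big).
\]
The boundary terms vanish by \eqref{eq:decay}.
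\end{proof}

With two more derivatives of $f$, the decay improves and becomes a characterization.

\begin{thm}\label{thm:single}
Let $f\in C^4(\R^n)$ be convex and bounded below. For a trajectory $X=X_x$, the following are equivalent.
\begin{enumerate}
\item[(i)] $X$ is eventually locally minimizing.
\item[(ii)] $\|X(t)-x^\star\|=O(t^{-2})$ for a minimizer $x^\star$ with $\nabla^2f(x^\star)=0$.
\item[(iii)] $E(x)<\infty$, and $X$ converges to a minimizer $x^\star$ with $\nabla^2f(x^\star)=0$.
\item[(iv)] $t^2\nabla^2f(X(t))\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $x^\star$ be a minimizer with $\nabla^2f(x^\star)=0$. For each $h$, the function $y\mapsto\ip{\nabla^2f(y)h}{h}$ is $C^2$, nonnegative, and zero at $x^\star$. Therefore, near $x^\star$,
\begin{equation}\label{eq:flat}
\|\nabla^2f(y)\|\le C\|y-x^\star\|^2,\qquad \|\nabla f(y)\|\le C\|y-x^\star\|^3 .
\end{equation}
Either of (i) and (ii) gives $\|X-x^\star\|=O(t^{-\sqrt3})$ for such a minimizer, so $\nabla f(X)=O(t^{-3\sqrt3})$. Since $3\sqrt3>4$, formula \eqref{eq:integral} yields $\dot X=O(t^{-3})$. This proves (i)$\Rightarrow$(ii) and (ii)$\Rightarrow$(iii).

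Under (iii), the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
t^2\Big(\int_t^\infty\|\dot X\|\,dr\Big)^2\le\frac12\int_t^\infty r^3\|\dot X\|^2\,dr\longrightarrow0,
\end{equation}
and (iv) follows from \eqref{eq:flat}. Under (iv) we have $K\preceq I$ for large $s$, and Proposition~\ref{prop:MW} gives (i).
\end{proof}

\begin{cor}\label{cor:homogeneous}
Let $f\in C^2(\R^n)$ be convex, positive away from the origin, and positively homogeneous of degree $p\ge2$. A nonconstant eventually locally minimizing trajectory exists if and only if $p=4$. For $p=4$, one such trajectory starts at $r\be$ for every $r>0$ and every critical point $\be$ of $f$ on the unit sphere.
\end{cor}

\begin{proof}
By Euler's identity, \eqref{eq:pohozaev} gives $(p-4)\int_0^\infty t^3f(X)\,dt=0$. A nonconstant trajectory therefore requires $p=4$. In that case $\nabla f(\be)=4f(\be)\be$, and substitution shows that
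\begin{equation}\label{eq:line}
X_{r\be}(t)=\frac{r\be}{1+f(\be)r^2t^2/2}.
\end{equation}
Along this trajectory $K(s)\to0$, so Proposition~\ref{prop:MW} applies.
\end{proof}

For $f=\|x\|^p/p$ every unit vector is critical, so the corollary contains Theorem~5.1 of \citet{MW}. However, \eqref{eq:pohozaev} does not distinguish one quartic form from another. For that we need to study families of trajectories.

\section{Bubbles and a Logarithmic Obstruction}\label{sec:bubbles}

In this section $f$ is real analytic and convex, its only minimizer is $0$, and $f(0)=0$, $\nabla^2f(0)=0$. By \eqref{eq:flat},
\[
f(x)=q(x)+O(\|x\|^5),
\]
where $q\ge0$ is a convex quartic form, possibly zero. A trajectory of finite energy converges by \eqref{eq:CS}, and its limit is $0$ by \eqref{eq:integral}. So Theorem~\ref{thm:single} says that $X_x$ is eventually locally minimizing exactly when $E(x)<\infty$.

\subsection{Logarithmic Time}

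Define $W(\mu,z)=\mu^{-4}f(\mu z)$ and $W(0,z)=q(z)$. This function is real analytic on $\R\times\R^n$, and $\nabla W$ denotes its gradient in $z$. Let $Y_{\mu,x}$ be the trajectory of the objective $W(\mu,\cdot)$ that starts at $x$. Then $z_{\mu,x}(s)=e^sY_{\mu,x}(e^s)$ solves
\begin{equation}\label{eq:z}
z''=z-\nabla W(\mu e^{-s},z).
\end{equation}
We write $z_x=z_{1,x}$. Replacing $z(s)$ by $z(s+\sigma)$ replaces $\mu$ by $\mu e^{-\sigma}$. In particular, $z_{\mu,x}(s)=z_{\mu x}(s-\log\mu)$ for $\mu>0$.

The action on an interval $J$ and the Hamiltonian of \eqref{eq:z} are
\[
\A_J(z)=\int_J\Big(\frac12\|z'\|^2+\frac12\|z\|^2-W(\mu e^{-s},z)\Big)ds,\qquad
P=\frac12\|z'\|^2-\frac12\|z\|^2+W(\mu e^{-s},z).
\]
The Picard iteration for \eqref{eq:integral} can be run with complex parameters. Hence $z_{\mu,x}(s)$, $z_{\mu,x}'(s)$ and $\A_{(-\infty,s]}(z_{\mu,x})$ are real analytic in $(\mu,x)$. Since $z_x'-z_x=t^2\dot X_x$, identity \eqref{eq:pohozaev} gives
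\begin{equation}\label{eq:norm}
\|z_{\mu,x}\|_{H^1(\R)}^2=4\A_\R(z_{\mu,x})=E(\mu x)\qquad\text{if }\mu>0\text{ and }E(\mu x)<\infty .
\end{equation}

We use the classical first variation formula. For a smooth family of solutions of one equation \eqref{eq:z} on variable intervals $[s_-,s_+]$, with endpoints $\xi_\pm=z(s_\pm)$,
\begin{equation}\label{eq:variation}
d\A=\big(\ip{z'(s_+)}{d\xi_+}-P(s_+)\,ds_+\big)-\big(\ip{z'(s_-)}{d\xi_-}-P(s_-)\,ds_-\big).
\end{equation}
Infinite endpoints will contribute nothing, because our families and their parameter derivatives decay exponentially there.

\subsection{Tails and Necks}

The next two lemmas describe the small solutions of \eqref{eq:z}. Their proofs are in Appendix~\ref{sec:proofs}. For complex vectors, $\ip{\cdot}{\cdot}$ and the squares in $\A$ are extended bilinearly.

\begin{lem}[Tails]\label{lem:tail}
For small $\rho>0$ there are holomorphic maps $U,V$ from $\{(a,\mu)\in\C^n\times\C:\|a\|<\rho,\ |\mu|<2\}$ to $\C^n$, real at real points, such that
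\[
u(s)=U(ae^{-s},\mu e^{-s})\qquad\text{and}\qquad v(s)=V(be^{s},\mu e^{-s})
\]
solve \eqref{eq:z} wherever they are defined. Both $u$ and $-u'$ equal $ae^{-s}+O(\|ae^{-s}\|^3)$, and both $v$ and $v'$ equal $be^s+O(\|be^s\|^3)$. The solution $v$ continues to $(-\infty,0]$ with the same bounds. The actions $A_+(a,\mu)=\A_{[0,\infty)}(u)$ and $A_-(b,\mu)=\A_{(-\infty,0]}(v)$ are holomorphic, of size $O(\|a\|^2)$ and $O(\|b\|^2)$ respectively.
\end{lem}

We call $u$ a \emph{tail}. A \emph{neck} is a solution that approaches the origin along a tail and leaves it again after a long time. Describing it by boundary values follows \citet{shilnikov}. Logarithms in the passage near a resonant saddle go back to \citet{dulac}; what we need is their coefficient in the action.

\begin{lem}[Necks]\label{lem:neck}
For small $\rho$ there is $T_*$ with the following property. Let $a,b\in\R^n$ have norm at most $\rho/2$, let $\mu\in[0,1]$ and $T\ge T_*$, and put
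\[
\eps=e^{-T},\qquad u(s)=U(ae^{-s},\mu e^{-s}),\qquad v(s)=V(be^{s-T},\mu e^{-s}).
\]
Then \eqref{eq:z} has a solution $z$ on $[0,T]$, depending analytically on $(a,b,\mu,T)$, such that $z(0)=u(0)$, $z(T)=v(T)$, $\|z\|\le6\rho$, and $z-u-v=O(\eps)$ in $C^1[0,T]$. Its action is
\begin{equation}\label{eq:neck}
\A_{[0,T]}(z)=A_+(a,\mu)+A_-(b,\mu\eps)-2\eps\ip ab-\frac12\ip{\nabla^2q(b)a}{a}\,\eps^2\log\frac1\eps+\mathcal R .
\end{equation}
The remainder $\mathcal R$ and its first derivatives in $(a,b,\mu,T)$ are $O(\eps^2)$. All bounds are uniform in the parameters.
\end{lem}

At the midpoint of a neck, $z=\eps^{1/2}(a+b)+O(\eps)$ and $z'=\eps^{1/2}(b-a)+O(\eps)$. Therefore
\begin{equation}\label{eq:midpoint}
P(T/2)=-2\eps\ip ab+O(\eps^{3/2}).
\end{equation}

We now fix the constants. Take $\rho<1$ so small that both lemmas hold and $\nabla^2W(\mu,z)\preceq I$ for $\mu\in[0,1]$ and $\|z\|\le6\rho$. Then take $\delta\in(0,\rho)$ so small that, for $|\mu|\le3/2$, the maps $U(\cdot,\mu)$ and $V(\cdot,\mu)$ have analytic inverses on $\{\|z\|<3\delta\}$ with values of norm less than $\rho/2$.

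If two solutions $z_1,z_2$ have norm at most $6\rho$ on an interval where $\mu e^{-s}\in[0,1]$, then $\|z_1-z_2\|^2$ is convex there. So they coincide if they agree at both ends of a compact interval, or at the endpoint of a half-line. For $\mu\in[0,1]$ this gives
\begin{equation}\label{eq:unique}
\text{a solution with }\|z\|<3\delta\text{ is a tail on }[0,\infty)\text{, and a neck on }[0,T]\text{ if }T\ge T_* .
\end{equation}

Let $R\ge0$ and $\mu\in[0,1]$, and suppose that $\xi=z_{\mu,x}(R)$ has norm less than $3\delta$. The \emph{broken trajectory} $\zeta$ follows $z_{\mu,x}$ up to time $R$ and then follows the tail that starts at $\xi$. Its action and its velocity jump,
\[
\phi=\A_\R(\zeta),\qquad \Psi=\zeta'(R^-)-\zeta'(R^+),
\]
are real analytic in $(\mu,x)$. For fixed $\mu$, formula \eqref{eq:variation} gives
\begin{equation}\label{eq:dphi}
d\phi=\ip{\Psi}{d\xi}.
\end{equation}
When $\mu=1$ we write $\Psi_R(x)$ for the jump. It is defined on the open set $\mathcal O_R=\{x:\|z_x(R)\|<3\delta\}$.

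\begin{lem}\label{lem:constant}
If $\|z_x\|<3\delta$ on $[R,\infty)$, then $\Psi_R(x)=0$. If $\Psi_R$ vanishes on a ball in $\mathcal O_R$, then $E$ is finite and constant on that ball.
\end{lem}

\begin{proof}
The first claim is \eqref{eq:unique}. Where $\Psi_R=0$, the solution $z_x$ ends in a tail, so $E$ is finite and $E=4\phi$ by \eqref{eq:norm}. The second claim now follows from \eqref{eq:dphi}.
\end{proof}

\subsection{The Obstruction}

We use the curve selection lemma for semianalytic sets \citep{loj65,loj93} in the following form. Suppose that a set $\Sigma$ is defined near a point $\bar p$ by finitely many real-analytic equations and inequalities, and that $\bar p\in\overline\Sigma$. Then there is a real-analytic curve $\gamma$ on $(-1,1)$ with $\gamma(0)=\bar p$ and $\gamma((0,1))\subset\Sigma$.

\begin{lem}\label{lem:nolog}
Let $G(y,\eps)$ be real analytic near $(\bar y,0)\in\R^N\times\R^m$, with $m\ge1$, and let $\beta_1,\dots,\beta_m>0$. Put $L=\log(1/\|\eps\|)$. There is no sequence $(y,\eps)\to(\bar y,0)$, with all $\eps_j>0$, along which
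\[
G=L\sum_j\beta_j\eps_j^2+o(L\|\eps\|^2),\qquad
\eps_j\partial_{\eps_j}G=2L\beta_j\eps_j^2+o(L\|\eps\|^2),\qquad
\nabla_yG=O(L\|\eps\|^2).
\]
\end{lem}

\begin{proof}
Suppose there is one. After passing to a subsequence, $\eps_j^2/\|\eps\|^2\to\bar\theta_j$ with $\sum_j\bar\theta_j=1$. Eventually $G>0$ and $\|\nabla_yG\|\le CG$, and
\[
\frac{\|\eps\|^2}{G}\to0,\qquad \frac{\eps_j\partial_{\eps_j}G}{G}\to\bar\kappa_j:=\frac{2\beta_j\bar\theta_j}{\sum_i\beta_i\bar\theta_i}.
\]
Let $\Sigma$ be the set of $(y,\eps,\theta,\kappa,\nu)$ such that, for all $j$,
\[
\eps_j>0,\quad G>0,\quad \|\nabla_yG\|^2\le C^2G^2,\quad \eps_j^2=\theta_j\|\eps\|^2,\quad \eps_j\partial_{\eps_j}G=\kappa_jG,\quad \|\eps\|^2=\nu G .
\]
Its closure contains $(\bar y,0,\bar\theta,\bar\kappa,0)$. Choose an analytic curve in $\Sigma$, with parameter $\tau$, that tends to this point as $\tau\downarrow0$.

Let $d_j$ and $g$ be the orders of vanishing of $\eps_j$ and $G$ along the curve, and let $d=\min_jd_j$. If $\bar\kappa_j\ne0$, then $\bar\theta_j>0$, so $d_j=d$. Since $\nabla_yG/G$ is bounded and $\tau\,dy/d\tau\to0$, the chain rule gives
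\[
g=\lim_{\tau\downarrow0}\frac{\tau}{G}\frac{dG}{d\tau}=\sum_j\bar\kappa_jd_j=2d .
\]
So $\|\eps\|^2$ and $G$ vanish to the same order. This contradicts $\nu\to0$.
\end{proof}

The next proposition is the main step. It restricts how trajectories of equal energy can leave the $\delta$-ball at arbitrarily late times.

\begin{prop}\label{prop:bubble}
Suppose that $x_k\to\bar x\ne0$, that $E(x_k)=E_0<\infty$ for all $k$, and that $\|z_{x_k}(\sigma_k)\|\ge\delta$ for some $\sigma_k\to\infty$. Then $q\not\equiv0$, and there are nonzero vectors $a,b$ with $\nabla^2q(b)a=0$. If $f=q$, they can be chosen orthogonal.
\end{prop}

\begin{proof}
Write $z_k=z_{x_k}$. We pass to subsequences without comment.

\paragraph{Decomposition into bubbles.}
By \eqref{eq:norm}, $\|z_k\|_{H^1}^2=E_0$. Thus the $z_k$ are uniformly bounded, and by \eqref{eq:z} they are bounded in $C^2[0,\infty)$. A unit interval that meets $\{\|z_k\|\ge\delta\}$ carries a fixed positive amount of the squared $H^1$ norm. So this set is covered by a bounded number of unit intervals.

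We group the intervals whose mutual distances stay bounded. This gives $R\ge1$, an integer $m$, and times $0=s_0^k<s_1^k<\dots<s_m^k$ with $s_j^k-s_{j-1}^k\to\infty$, such that
\[
\|z_k(s_j^k)\|\ge\delta\quad(1\le j\le m),\qquad
\|z_k(s)\|<\delta\quad\text{if }s\ge0\text{ and }\min_j|s-s_j^k|\ge R .
\]
Since $\sigma_k\to\infty$, we have $m\ge1$.

The translates $z_k(s_j^k+\cdot)$ converge in $C^1_{\rm loc}$ to nonzero limits $Z_j\in H^1(\R)$. Here $Z_0=z_{\bar x}$, and the \emph{bubbles} $Z_1,\dots,Z_m$ solve $Z''=Z-\nabla q(Z)$. The equation $Z''=Z$ has no nonzero solution in $H^1(\R)$, so $q\not\equiv0$. Uniqueness on half-lines, applied to $Z_j$ and the zero solution, gives
\begin{equation}\label{eq:nonzero}
0<\|Z_j(R)\|\le\delta\quad(0\le j\le m),\qquad 0<\|Z_j(-R)\|\le\delta\quad(1\le j\le m).
\end{equation}

\paragraph{A finite-dimensional family of curves.}
Let $y=(x,y_1,\dots,y_m)$ be close to the point $\bar y$ with components $\bar x$ and $(Z_j(0),Z_j'(0))$. Let $\eps_1,\dots,\eps_m>0$ be small, and put
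\[
s_0=0,\qquad s_j=s_{j-1}+2R+\log(1/\eps_j).
\]
We build a continuous curve from solutions of \eqref{eq:z} with $\mu=1$. Piece $0$ is $z_x$ on $(-\infty,R]$. For $j\ge1$, piece $j$ is the solution on $[s_j-R,s_j+R]$ with Cauchy data $y_j$ at $s_j$. We join consecutive pieces by necks and attach a tail to the last piece. Let $\Phi(y,\eps)$ be the total action.

After translation by $s_j$, piece $j$ solves \eqref{eq:z} on the fixed interval $[-R,R]$ with $\mu=e^{-2jR}\eps_1\cdots\eps_j$. Its endpoints and its action therefore extend analytically to a full neighborhood of $(\bar y,0)$. The same holds for the action of the final tail and for the parameters $a_j$, $b_j$, $\mu_j=e^{-s_{j-1}-R}$ of the $j$th neck. Summing \eqref{eq:neck}, we obtain
\begin{equation}\label{eq:Phi}
\Phi-\frac{E_0}4=G-\sum_{j=1}^m\beta_j\,\eps_j^2\log\frac1{\eps_j}+\widetilde{\mathcal R},\qquad
\beta_j=\frac12\ip{\nabla^2q(b_j)a_j}{a_j}\ge0 .
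\end{equation}
The functions $G$ and $\beta_j$ are analytic near $(\bar y,0)$. The functions $\widetilde{\mathcal R}$, $\nabla_y\widetilde{\mathcal R}$ and $\eps_j\partial_{\eps_j}\widetilde{\mathcal R}$ are $O(\|\eps\|^2)$.

\paragraph{The logarithm cannot cancel.}
By \eqref{eq:unique}, for large $k$ the solution $z_k$ belongs to this family, with parameters $(y^k,\eps^k)\to(\bar y,0)$. At these points the left side of \eqref{eq:Phi} vanishes by \eqref{eq:norm}. Its differential vanishes too: $z_k$ is $C^1$, so the terms of \eqref{eq:variation} cancel at every junction.

Note that $\eps_j^2\log(1/\eps_j)=\eps_j^2\log(1/\|\eps\|)+O(\|\eps\|^2)$, and that $\eps_i\partial_{\eps_i}\beta_j\to0$. Hence $G$ satisfies the three relations of Lemma~\ref{lem:nolog} along $(y^k,\eps^k)$, with the constants $\beta_j(\bar y,0)$. By that lemma, one of these constants is zero.

Let $a,b$ be the corresponding values of $a_j,b_j$ at $(\bar y,0)$. They are nonzero by \eqref{eq:nonzero}. Since $\nabla^2q(b)\succeq0$, we get $\nabla^2q(b)a=0$. If $f=q$, then $P$ is conserved and vanishes at $s=-\infty$, so \eqref{eq:midpoint} gives $\ip ab=0$.
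\end{proof}

\section{Eventual Local Minimality for Analytic Objectives}\label{sec:main}

Proposition~\ref{prop:bubble} singles out the following class of objectives.

\begin{deff}
A real-analytic convex function $f$ with unique minimizer $x^\star$ is \emph{degenerate} if
\[
f(x^\star+x)=f^\star+q(x)+O(\|x\|^5),
\]
where $q\not\equiv0$ is a quartic form and $\nabla^2q(b)$ is singular for some $b\ne0$.
\end{deff}

\begin{thm}\label{thm:main}
Let $f:\R^n\to\R$ be real analytic and convex, with a unique minimizer $x^\star$. The following are equivalent.
\begin{enumerate}
\item[(a)] $f(x)=f^\star+c\|x-x^\star\|^4$ for some $c>0$.
\item[(b)] For every compact set $\mathcal K\subset\R^n\setminus\{x^\star\}$ there is $T_0$ such that all trajectories starting in $\mathcal K$ are $T_0$-eventually locally minimizing.
\end{enumerate}
Suppose in addition that $f$ is not degenerate. This holds in particular if $\lambda_{\max}(\nabla^2f)\le\kappa\,\lambda_{\min}(\nabla^2f)$ near $x^\star$ for some constant $\kappa$. Then \textup{(a)} and \textup{(b)} are also equivalent to the following.
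\begin{enumerate}
\item[(c)] The set of $x$ for which $X_x$ is eventually locally minimizing has positive Lebesgue measure.
\end{enumerate}
\end{thm}

We will show that each of (b) and (c) makes the energy constant. The next proposition then identifies the objective.

\begin{prop}\label{prop:rigid}
Let $f$ be as in Section~\ref{sec:bubbles}. If $E$ has a constant finite value $E_0$ on a connected component $\Omega$ of $\R^n\setminus\{0\}$, then $f(x)=c\|x\|^4$ with $c>0$.
\end{prop}

\begin{proof}
For $x\in\Omega$ and $\mu>0$ we have $\|z_{\mu,x}\|_{H^1}^2=E_0$. By Fatou's lemma, $\|z_{0,x}\|_{H^1}^2\le E_0$. If $q(x)=0$, then $\nabla q(x)=0$ and $z_{0,x}=xe^s$, which is not in $H^1$. As $q$ is even, it is therefore positive definite.

Multiplying $f$ by a positive constant only rescales time and energy. We may thus assume that $\max_{\|\be\|=1}q(\be)=\frac12$, and we fix $\rho$ and $\delta$ after this normalization.

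If $\be$ is a critical point of $q$ on the unit sphere, then by \eqref{eq:line} the function $z_{0,\be}$ is a translate of $(2q(\be))^{-1/2}\sech(s)\,\be$. Its squared $H^1$ norm is $4/(3q(\be))$. Consequently
\begin{equation}\label{eq:lower}
\min_{\|\be\|=1}q(\be)\ge\frac4{3E_0}.
\end{equation}
For $n\ge2$, Steps 1 to 3 show that $E_0=8/3$, and then \eqref{eq:lower} gives $q=\frac12\|x\|^4$. For $n=1$ this form of $q$ is automatic. Step 4 shows that $f=q$.

\paragraph{Step 1: Coordinates near the bubbles of least energy.}
Let $M$ be the compact set of unit vectors with $q(\be)=\frac12$. For $\be\in M$ we have $z_{0,2\be}=\sech(s)\,\be$. Choose $R>0$ with $\sech R=\delta$.

The matrix $\nabla^2q(\be)$ has eigenvalue $6$ on $\be$. Its eigenvalues on $\be^\perp$ are at most $2$, because $\frac12\|x\|^4-q(x)$ has a minimum at $\be$. In an eigenbasis, the derivative of $x\mapsto z_{0,x}(s)$ at $2\be$ is diagonal. The entry $J_\nu$ that belongs to an eigenvalue $\nu$ solves
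\[
J_\nu''=J_\nu-\nu\sech^2(s)J_\nu,\qquad J_\nu\sim e^s\quad\text{as }s\to-\infty .
\]
We have $J_6=\frac12\sech'$, which is nonzero at $R$. For $\nu\le2$,
\[
(J_\nu'\sech-J_\nu\sech')'=(2-\nu)J_\nu\sech^3 .
\]
So $J_\nu/\sech$ is nondecreasing while it is positive, and hence $J_\nu>0$ everywhere.

It follows that $(\mu,x)\mapsto(\mu,z_{\mu,x}(R))$ is a local diffeomorphism at each point of $\{0\}\times2M$. It is injective on this compact set, so it is a diffeomorphism on a neighborhood. For small $\mu\ge0$ we can therefore parametrize the broken trajectories by $\xi=z_{\mu,x}(R)$ in a compact neighborhood $\mathcal N$ of $\delta M$. Let $\phi_\mu(\xi)$ be their action. By \eqref{eq:dphi}, $\nabla\phi_\mu=\Psi$.

Translates of $\sech(s)\,\be$ have no jump, so $\nabla\phi_0(r\be)=0$ for $\be\in M$ and $r$ near $\delta$. Thus
\begin{equation}\label{eq:kernel}
\nabla\phi_0(\xi)=0,\qquad \nabla^2\phi_0(\xi)\,\xi=0\qquad(\xi\in\delta M).
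\end{equation}

\paragraph{Step 2: A jump that is almost parallel to the position.}
Put $\psi_\mu(\xi)=\phi_\mu(\xi)+\ip{\Psi}{\xi}^2$. For $\mu=0$ and a broken trajectory $\zeta$, let $I_1=\|\zeta\|_{H^1}^2$ and $I_2=4\int q(\zeta)\,ds$. Then $\phi_0=I_1/2-I_2/4$. Multiplying \eqref{eq:z} by $\zeta$ and integrating on both sides of $R$ gives $\ip\Psi\xi=I_1-I_2$.

On $\delta M$ we have $I_1=I_2=8/3$ and $\psi_0=2/3$. Shrink $\mathcal N$ so that $4I_2\ge1$ on it. The sharp Sobolev inequality in $\R^4$ \citep{aubin,talenti}, written for radial functions in logarithmic time, states that $\int_\R g^4\le\frac3{16}\|g\|_{H^1}^4$. Applying it to $g=\|\zeta\|$, we find
\[
I_2\le2\int\|\zeta\|^4ds\le\frac38I_1^2,\qquad\text{so}\qquad
\psi_0\ge\phi_0+\frac{(I_1-I_2)^2}{4I_2}=\frac{I_1^2}{4I_2}\ge\frac23 .
\]
Equality forces $q(\zeta)=\frac12\|\zeta\|^4$ for all $s$, and in particular $\xi/\|\xi\|\in M$. So the set of minimizers of $\psi_0$ on $\mathcal N\cap\{\|\xi\|=\delta\}$ is exactly $\delta M$.

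Let $\xi=\xi_\mu$ minimize $\psi_\mu$ on the same set. Along a sequence $\mu\downarrow0$ we have $\xi\to\delta\be$ for some $\be\in M$. Then $\xi$ is eventually interior to $\mathcal N$, so
\[
\nabla\psi_\mu=\Psi+2\ip\Psi\xi\big(\Psi+\nabla^2\phi_\mu\,\xi\big)
\]
is a multiple of $\xi$. The vector in parentheses tends to zero by \eqref{eq:kernel}. Hence the component of $\Psi$ orthogonal to $\xi$ is $o(\|\Psi\|)$, and
\begin{equation}\label{eq:parallel}
|\ip\Psi\xi|=(\delta+o(1))\,\|\Psi\| .
\end{equation}

\paragraph{Step 3: The jump vanishes.}
Let $z=z_{\mu,x}$ be the unbroken solution with $z(R)=\xi_\mu$. If $\Psi=0$ for infinitely many $\mu$ in our sequence, then $E_0/4=\phi_\mu(\xi_\mu)\to2/3$, as required. Suppose instead that $\Psi\ne0$ for all small $\mu$ in the sequence.

By \eqref{eq:unique} there is a first $T>0$ with $\|z(R+T)\|=2\delta$. Since $z\to\sech(s)\,\be$ locally uniformly, $T\to\infty$. So $z(R+\cdot)$ is a neck with parameters $(a,b,\mu e^{-R},T)$, and $\|b\|$ is bounded away from zero. Let $D=\partial a/\partial\xi$, which converges to an invertible matrix. We differentiate \eqref{eq:neck} in $\xi$, and apply \eqref{eq:variation} to the neck and to the tail. This gives
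\[
\Psi=z'(R)-\zeta'(R^+)=2\eps D^\top b+o(\eps),\qquad \eps=e^{-T}.
\]
Thus $\|\Psi\|\ge c_1\eps$ for some $c_1>0$. By \eqref{eq:parallel}, $|\ip{b}{D\xi}|$ is bounded away from zero.

For $\mu=0$, the tails that start on the line $\R\be$ stay on that line. So $a$ and $D\xi$ both converge to nonzero multiples of $\be$, and $|\ip ab|$ is bounded away from zero as well. By \eqref{eq:midpoint},
\[
|P(R+T/2)|\ge c_2\eps\qquad\text{for some }c_2>0 .
\]

On the other hand, $z$ is bounded uniformly in $\mu$, because $\|z\|_{H^1}^2=E_0$. Hence
\[
|P'(s)|=\mu e^{-s}\,\big|(\partial_\mu W)(\mu e^{-s},z)\big|\le C\mu e^{-s}\|z\|^5\qquad(s\ge0).
\]
Also $P(s)\to0$ as $s\to\infty$, since $z$ has finite energy and so ends in a tail. On the second half of the neck, $\|z(R+s)\|\le Ce^{s-T}$. Therefore
\[
|P(R+T/2)|\le C\mu\Big(\int_{T/2}^Te^{-s}e^{5(s-T)}\,ds+\int_T^\infty e^{-s}\,ds\Big)\le C\mu\eps .
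\]
For small $\mu$ the two bounds are incompatible. This proves $E_0=8/3$.

\paragraph{Step 4: No terms of higher order.}
We now know that $q=\frac12\|x\|^4$. If $f\ne q$, then by analyticity $f=q+f_\ell+O(\|x\|^{\ell+1})$, where $f_\ell$ is a nonzero form of degree $\ell\ge5$. Choose $x\in\Omega$ with $f_\ell(x)\ne0$, and put
\[
H(y)=\ip{\nabla f(y)}y-4f(y)=(\ell-4)f_\ell(y)+O(\|y\|^{\ell+1}).
\]
After rescaling time, identity \eqref{eq:pohozaev} for $X_{\mu x}$ reads
\[
\int_0^\infty t^3\mu^{-\ell}H\big(\mu Y_{\mu,x}(t)\big)\,dt=0 .
\]
The convex functions $W(\mu,\cdot)$ converge locally uniformly to $q$. By \eqref{eq:apriori}, the curves $Y_{\mu,x}$ are therefore uniformly bounded for small $\mu$. So are the curves $z_{\mu,x}$, and hence $\|Y_{\mu,x}(t)\|\le C\min\{1,t^{-1}\}$. As $\ell\ge5$, dominated convergence and \eqref{eq:line} give
\[
(\ell-4)f_\ell(x)\int_0^\infty\frac{t^3\,dt}{(1+\|x\|^2t^2/4)^\ell}=0 .
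\]
This is a contradiction, so $f=q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize $x^\star=0$ and $f^\star=0$. Under (a), formula \eqref{eq:line} gives
\[
\|t^2\nabla^2f(X_x(t))\|\le\frac{48}{c\|x\|^2t^2},
\]
so (b) follows from Proposition~\ref{prop:MW}. Clearly (b) implies (c). Each of (b) and (c) gives $\nabla^2f(0)=0$ by Proposition~\ref{prop:decay}, so Section~\ref{sec:bubbles} is available for the converse implications.

\paragraph{(b) implies (a).}
Let $B$ be a closed ball that does not contain $0$. By \eqref{eq:decay}, $\|z_x(s)\|\le Ce^{(1-\sqrt3)s}$ for large $s$, uniformly in $x\in B$. By Lemma~\ref{lem:constant}, $E$ is finite and constant on $B$. So $E$ is locally constant on $\R^n\setminus\{0\}$, and Proposition~\ref{prop:rigid} applies.

\paragraph{(c) implies (a) if $f$ is not degenerate.}
The set in (c) is the union of the zero sets of the analytic maps $\Psi_R$, $R\in\mathbb N$. One of these maps therefore vanishes on a set of positive measure in a ball contained in its domain, and hence on the whole ball. By Lemma~\ref{lem:constant}, $E$ has a constant finite value $E_0$ there. Let $\Omega$ be the interior of $\{x\ne0:E(x)=E_0\}$, which is not empty.

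We claim that $\Omega$ is closed in $\R^n\setminus\{0\}$. Let $\bar x\ne0$ lie in its closure. There are an open ball $B$ around $\bar x$ and $R\ge0$ such that
\begin{equation}\label{eq:uniformtail}
\|z_x(s)\|<\delta\qquad\text{for all }s\ge R\text{ and all }x\in B\cap\Omega .
\end{equation}
Otherwise we could find sequences $x_k,\sigma_k$ as in Proposition~\ref{prop:bubble}, and $f$ would be degenerate. By continuity $\|z_{\bar x}(R)\|\le\delta$, so we may shrink $B$ until $B\subset\mathcal O_R\setminus\{0\}$. By \eqref{eq:uniformtail}, $\Psi_R$ vanishes on the nonempty open set $B\cap\Omega$, and hence on $B$. Lemma~\ref{lem:constant} gives $E=E_0$ on $B$, so $\bar x\in\Omega$.

Thus $\Omega$ contains a connected component of $\R^n\setminus\{0\}$, and Proposition~\ref{prop:rigid} applies.

\paragraph{A bounded condition number excludes degeneracy.}
Suppose that $f$ is degenerate and satisfies the bound. By rescaling, $\lambda_{\max}(\nabla^2q)\le\kappa\lambda_{\min}(\nabla^2q)$ on $\R^n$. So $\nabla^2q(b)=0$ for some $b\ne0$, and $q$ vanishes on the line $\R b$. A convex function that is bounded on a line is constant on every parallel line. Hence $\nabla^2q(x)b=0$ for all $x$. The bound now gives $\nabla^2q\equiv0$, which contradicts $q\not\equiv0$.
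\end{proof}

\begin{rmk}[On the hypotheses]
Uniqueness of the minimizer is only a normalization. If a nonconstant analytic convex function has minimizers, they form an affine subspace, and the function is invariant under translations along it. The theorem then applies in the orthogonal complement. Analyticity cannot be replaced by smoothness in \textup{(c)}$\Rightarrow$\textup{(a)}, since every smooth convex function that equals $\|x\|^4$ near the origin satisfies \textup{(c)}.
\end{rmk}

For degenerate objectives, (c) is strictly weaker than (b). The next proposition gives examples and completes the classification of quartic forms in the plane.

\begin{prop}\label{prop:degenerate}
All trajectories are eventually locally minimizing for $f(x)=\sum_ic_ix_i^4$ with $c_i>0$, and for $f(A)=\frac14\operatorname{tr}\big((A^\top A)^2\big)$ on the space of real matrices of any given size. A convex positive definite quartic form on $\R^2$ satisfies \textup{(c)} if and only if it equals $c(x_1^2+x_2^2)^2$ or $c_1x_1^4+c_2x_2^4$ in some orthonormal coordinates.
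\end{prop}

\begin{proof}
In the first example the coordinates of the trajectory are $x_i/(1+c_ix_i^2t^2/2)$. The second objective is a multiple of the fourth power of the Schatten $4$-norm, and its gradient is $AA^\top A$. The singular value decomposition shows that the trajectory is $A(I+t^2A^\top A/8)^{-1}$. Both trajectories are $O(t^{-2})$, so Theorem~\ref{thm:single} applies.

Now let $q$ be a form on $\R^2$ that satisfies (c) and is not a multiple of $\|x\|^4$. The proof of (c)$\Rightarrow$(a) must fail at \eqref{eq:uniformtail}. So Proposition~\ref{prop:bubble} gives nonzero orthogonal vectors with $\nabla^2q(b)a=0$. In coordinates along $a$ and $b$, the coefficient of $x_1^2x_2^2$ is zero. On each axis the Hessian is then positive semidefinite with a zero diagonal entry, so its off-diagonal entry vanishes. Hence the coefficients of $x_1^3x_2$ and $x_1x_2^3$ are zero too.
\end{proof}

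We do not classify the remaining degenerate objectives that satisfy (c). By Theorem~\ref{thm:main}, none of them admits a locally bounded choice of $T_0$.

\section{Consequences for Semilinear Elliptic Systems}\label{sec:pde}

As \citet[Section~6]{MW} explain, the maps $\mathsf u(\xi)=X_x(\|\xi\|)$ are the entire radial solutions of
\begin{equation}\label{eq:pde}
\Delta\mathsf u+\nabla f(\mathsf u)=0\qquad\text{in }\R^4 .
\end{equation}
Such a solution is \emph{stable outside a compact set} if $\int\big(\|\nabla h\|^2-\ip{\nabla^2f(\mathsf u)h}h\big)\ge0$ for all test fields $h$ supported outside some fixed ball. Taking $h$ radial shows that $X_x$ is then eventually locally minimizing. For $f\in C^4$, the converse follows from Theorem~\ref{thm:single}(iv) and Hardy's inequality $\int\|\nabla h\|^2\ge\int\|h\|^2/\|\xi\|^2$. Theorem~\ref{thm:main} therefore has the following form.

\begin{cor}
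Let $f$ be real analytic and convex, with a unique minimizer, and not degenerate. Either $f=f^\star+c\|x-x^\star\|^4$, or the values $\mathsf u(0)$ of the radial solutions of \eqref{eq:pde} that are stable outside a compact set form a null set in $\R^n$.
\end{cor}

\citet{risler} proved a discreteness theorem for radial solutions of gradient systems with a generic potential, when the solutions approach a nondegenerate critical point. Here the Hessian vanishes at the limit, and the exceptional potential is identified. The corollary is closer in spirit to the rigidity theorem of \citet{bialy}, in which minimality of all solutions of an equation in the plane forces a compactly supported radial potential to vanish.

\begin{rmk}[Where does the logarithm come from?]
In the original variables, a neck has the form $\mathsf u\approx b+a/\|\xi\|^2$, a constant plus a multiple of the fundamental solution. The part of $f(\mathsf u)$ that is quadratic in $a$ is $\frac12\ip{\nabla^2f(b)a}{a}\|\xi\|^{-4}$. Its integral over an annulus in $\R^4$ is logarithmic in the ratio of the radii. Convexity gives all necks the same sign, so their contributions cannot cancel one another.
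\end{rmk}

\section*{AI Statement}
This paper, including its proofs, was written by an AI system. It has not been independently refereed.

\appendix

\section{Additional Proofs}\label{sec:proofs}

The function $f$ extends holomorphically to a neighborhood of $0\in\C^n$, and it vanishes there to order at least four. So there is $r_0>0$ such that $W$ is holomorphic where $\|\mu z\|<r_0$, with
\begin{equation}\label{eq:Wbound}
\|D_z^jW(\mu,z)\|\le C\|z\|^{4-j}\qquad(0\le j\le4).
\end{equation}
We take $12\rho<r_0$. The first argument of $W$ is $\mu e^{-s}$ at time $s$, and we omit it.

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Consider the integral equations
\begin{align*}
u(s)&=ae^{-s}-\int_s^\infty\sinh(\sigma-s)\,\nabla W(u(\sigma))\,d\sigma&&(s\ge0),\\
v(s)&=be^{s}-\int_{-\infty}^s\sinh(s-\sigma)\,\nabla W(v(\sigma))\,d\sigma&&(s\le0).
\end{align*}
Use the norms $\sup e^{s}\|u(s)\|$ and $\sup e^{-s}\|v(s)\|$. By \eqref{eq:Wbound}, for small $\rho$ the right sides are contractions of the balls of radius $2\rho$. The fixed points solve \eqref{eq:z}. They are uniform limits of iterates that are holomorphic in the parameters and have norms at most $2\|a\|$ and $2\|b\|$. Inserting these bounds in the equations and in their derivatives gives the stated estimates, and hence the claims about $A_\pm$.

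Define $U(a,\mu)=u(0)$ and $V(b,\mu)=v(0)$. By uniqueness of the fixed point, for small $s\ge0$,
\[
u(s)=U(ae^{-s},\mu e^{-s}),\qquad \A_{[s,\infty)}(u)=A_+(ae^{-s},\mu e^{-s}).
\]
The corresponding formulas for $v$ hold for small $s\le0$. Differentiating them at $s=0$ gives differential identities for $U$, $V$ and $A_\pm$ on their whole domain. These identities say that the formulas of the lemma define solutions for complex $s$ as well. They also say that $-A_+(ae^{-s},\mu e^{-s})$ and $A_-(be^s,\mu e^{-s})$ are primitives of the two action densities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:neck}]
We work with complex parameters satisfying
\[
\|a\|,\|b\|<\rho,\qquad|\mu|<2,\qquad\operatorname{Re}T>T_*-1,\qquad|\operatorname{Im}T|<1,
\]
and let $s$ run over the segment from $0$ to $T$. We show that $\mathcal R$ is holomorphic and $O(|\eps|^2)$ on this set. The bounds on its derivatives at real points then follow from Cauchy's estimates.

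\paragraph{Construction.}
Put $\omega(s)=|e^{-s/2}|+|e^{(s-T)/2}|$. The integrals of $\omega$ and $\omega^2$ along the segment are bounded uniformly in $T$. Write $z=u+v+r$. We need $r(0)=-v(0)$, $r(T)=-u(T)$, and
\[
-r''+r=F(r):=\nabla W(u+v+r)-\nabla W(u)-\nabla W(v).
\]
Equivalently,
\[
r(s)=-\frac{v(0)\sinh(T-s)+u(T)\sinh s}{\sinh T}+\int_0^T\Gamma(s,\sigma)\,F(r)(\sigma)\,d\sigma .
\]
Here $\Gamma$ is symmetric and equals $\sinh(s)\sinh(T-\sigma)/\sinh T$ when $s$ precedes $\sigma$. It satisfies $|\Gamma|+|\partial_s\Gamma|\le Ce^{-|\operatorname{Re}(s-\sigma)|}$. So the integral operator is bounded for the norm $\sup\|r\|/\omega$, uniformly in $T$.

The boundary term and its derivative are $O(|\eps|\omega)$. By \eqref{eq:Wbound},
\[
\|F(0)\|\le C\|u\|\|v\|(\|u\|+\|v\|)\le C|\eps|\omega,
\]
and $F$ has Lipschitz constant $O(\rho^2)$ on $\{\|r\|\le\rho\omega\}$. For small $\rho$ and large $T_*$ we therefore have a contraction of this set. Its fixed point satisfies
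\[
\|r\|+\|r'\|\le C|\eps|\omega,\qquad \|z\|\le6\rho .
\]
After the substitution $s=\theta T$ with $\theta\in[0,1]$, the iterates are holomorphic in $(a,b,\mu,T)$. Hence so are $z$ and its action.

\paragraph{Expansion of the action.}
Write $\A=\A_{[0,T]}$. Since $z$ is a solution, Taylor's formula at $z$ gives $\A(u+v)=\A(z)-[\ip{z'}r]_0^T+O(|\eps|^2)$. Inserting the boundary values, we get
\begin{equation}\label{eq:A1}
\A(z)=\A(u+v)+\ip{u'}v(0)-\ip u{v'}(T)+O(|\eps|^2).
\end{equation}

Every monomial in the power series of
\[
W(u+v)-W(u)-W(v)-\ip{\nabla W(u)}v-\ip{\nabla W(v)}u
\]
has degree at least two in each of $u$ and $v$. The quartic part is $\frac12\ip{\nabla^2q(v)u}u$, and the rest is $O\big(\|u\|^2\|v\|^2(\|u\|+\|v\|)\big)$. So the expression equals $\beta\eps^2+O(|\eps|^2\omega)$, where $\beta=\frac12\ip{\nabla^2q(b)a}a$.

Put $\mathcal B(u,v)=\int_0^T(\ip{u'}{v'}+\ip uv)\,ds$. The equations for $u$ and $v$ give
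\[
\int_0^T\ip{\nabla W(u)}v\,ds=\mathcal B(u,v)-[\ip{u'}v]_0^T,\qquad
\int_0^T\ip{\nabla W(v)}u\,ds=\mathcal B(u,v)-[\ip u{v'}]_0^T .
\]
Substituting in \eqref{eq:A1}, we obtain
\begin{equation}\label{eq:A2}
\A(z)=\A(u)+\A(v)-\mathcal B(u,v)+\ip{u'}v(T)-\ip u{v'}(0)-\beta T\eps^2+O(|\eps|^2).
\end{equation}

Let $u_0=ae^{-s}$ and $v_0=be^{s-T}$. Then $\mathcal B(u_0,v_0)=0$, and $\mathcal B(u-u_0,v-v_0)=O(|T||\eps|^3)$ by Lemma~\ref{lem:tail}. Since $u_0''=u_0$ and $v_0''=v_0$, it follows that
\begin{align*}
\mathcal B(u,v)&=\big[\ip{u_0'}v+\ip u{v_0'}\big]_0^T+O(|\eps|^2)\\
&=\ip{u'}v(T)-\ip u{v'}(0)+2\eps\ip ab+O(|\eps|^2).
\end{align*}
Finally,
\[
\A(u)=A_+(a,\mu)-A_+(a\eps,\mu\eps),\qquad \A(v)=A_-(b,\mu\eps)-A_-(b\eps,\mu),
\]
and the two subtracted terms are $O(|\eps|^2)$. Inserting these formulas in \eqref{eq:A2} gives \eqref{eq:neck}.
\end{proof}

\end{document}
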